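# The Almost One-Dimensional k-means Problem is NP-hard, up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The k-means problem is solvable in polynomial time on a line and NP-hard in the plane. We determine how close to a line a hard instance can be. Fix constants $\gamma>0$ and $\sigma\ge1$, and consider sets of $n$ distinct points that embed in the line with distortion at most $1+n^{-\gamma}$ and have spread $O(n^\sigma)$. If $\gamma<\min\{1/2,\sigma/3\}$, the problem is NP-hard already in the plane. Otherwise it can be solved exactly in polynomial time, in any dimension. The critical exponent is thus $1/2$ for unrestricted spread and $1/3$ for linear spread.

## 1. Introduction

The k-means problem asks for $k$ centers that minimize the total squared Euclidean distance from a given set $S$ of $n$ points to their nearest centers. We write $\mathrm{Opt}(S,k)$ for the minimum.

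On a line, optimal clusters are intervals, and dynamic programming finds them in polynomial time [5, 8]. In any fixed dimension, the problem is polynomial for fixed $k$ [9] and has an approximation scheme for arbitrary $k$ [6]. Bai, Fomin and Xu [4] recently gave an exact $n^{o(k)}$ algorithm in the plane. Tan [15] and Bai et al. [3] gave exact algorithms in fixed dimension that are subexponential in $n$.

In unbounded dimension the problem is NP-hard even for $k=2$ [1]. Mahajan, Nimbhorkar and Varadarajan [11], and independently Vattani [17], proved it NP-hard in the plane. The dimension in that theorem cannot be lowered unless P = NP, but one can ask how nearly one-dimensional the instances can be. Lying in a thin strip is a poor measure of this, since adding one distant point makes any set look thin. We use instead the *distortion* of $S$, the least $t$ for which some $f:S\to\mathbb R$ satisfies
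$$|p-q|\le|f(p)-f(q)|\le t\,|p-q|\qquad\text{for all }p,q\in S.$$
Collinear sets have distortion 1. The instances of [11] contain right isosceles triangles, and so have distortion at least $\sqrt2$.

The authors of [11] also ask whether the problem becomes easier when the *spread* $\Phi$, the ratio of the largest to the smallest distance, is linear in $n$. We find the exact tradeoff between the exponents of distortion and spread.

**Theorem 1.** *Fix $\sigma\ge1$ and $0<\gamma<\min\{1/2,\sigma/3\}$. Given a set $S$ of $n$ distinct points in $\mathbb Z^2$, an integer $k$ and a rational $R$, it is NP-hard to decide whether $\mathrm{Opt}(S,k)\le R$, even if $S$ has distortion at most $1+n^{-\gamma}$ and spread at most $n+o(n^\sigma)$.*

**Theorem 2.** *Given a set $S$ of $n$ distinct points in $\mathbb Q^d$, an integer $k$, and a rational $0<\varepsilon\le1$ such that $S$ has distortion at most $1+\varepsilon$, an optimal clustering can be computed in time*
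$$2^{O(\min\{\varepsilon^2n,\ \varepsilon^3\Phi\})}$$
*times a polynomial in the input length. The constants do not depend on $d$ or $k$, and the embedding need not be supplied.*

Theorem 2 gives polynomial time whenever $\varepsilon=O(n^{-1/2})$ or $\varepsilon=O(\Phi^{-1/3})$. So the range of $\gamma$ in Theorem 1 cannot be enlarged, even by its endpoint, unless P = NP. A set of distortion $1+\varepsilon$ has spread at least $(n-1)/(1+\varepsilon)$, so for $\sigma=1$ the leading constant in the spread is also optimal. Linear spread therefore does not remove the hardness, but it moves the threshold.

We reduce from planar vertex cover. Encoding choices by matchings of equally spaced heavy points is the idea of [11], which builds on Megiddo and Supowit [12]. Vattani's construction [17] already uses widely spaced parallel rows, so hardness for some distortion tending to 1 may be regarded as implicit there. To reach the critical exponents, we keep the number of points in the gadgets quadratic in the spacing, and their spread cubic.

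The algorithm uses two known exchange arguments: relocating a center [10], and transferring points that lie near a bisector [16]. Both also drive the algorithm of [3]. To our knowledge, neither the thresholds nor an exact algorithm for almost one-dimensional inputs was known.

Section 2 collects standard facts. Section 3 proves Theorem 1, and Section 4 proves Theorem 2.

## 2. Preliminaries

A *clustering* is a partition of $S$. The *center* of a cluster $C$ is its mean $c$, and $\mathrm{Cost}(C)=\sum_{p\in C}|p-c|^2$. The cost of a clustering is the sum over its clusters. We write $B(y,\rho)$ for a closed ball.

**Proposition 3** (see [9, 11]).

1. *$\mathrm{Cost}(C)=\frac1{|C|}\sum_{\{p,q\}\subseteq C}|p-q|^2$.*
2. *For every $y$, $\sum_{p\in C}|p-y|^2-\mathrm{Cost}(C)=|C|\,|c-y|^2=\bigl|\sum_{p\in C}(p-y)\bigr|^2/|C|$.*
3. *Merging clusters $C,C'$ with centers $c,c'$ raises the cost by $\frac{|C||C'|}{|C|+|C'|}|c-c'|^2$.*
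4. *For $k\le n$, an optimal clustering has $k$ distinct centers, and each point is at least as close to its own center as to any other.*

Let $\mathrm{vc}(G)$ be the minimum size of a vertex cover of $G$. Deciding whether $\mathrm{vc}(G)\le\kappa$ is NP-hard for planar $G$ [7]. We draw $G$ by a visibility representation.

**Proposition 4** ([13, 14]). *Given a simple planar graph $G$, one can compute in polynomial time disjoint vertical segments (bars) for its vertices and horizontal segments for its edges, with the following properties. Each edge segment joins the bars of its two ends and meets no other bar. Two edge segments share at most an endpoint. All endpoints have positive integer coordinates of size $O(|V(G)|)$.*

## 3. Reduction from planar vertex cover to k-means

### 3.1. What the layout provides

From $G$ we construct an integer $N\ge10$, polynomial in the size of $G$, and a layout of *sites* and *probes*. The layout depends on an integer $D\ge5N$, chosen in Section 3.4. *Column $t$* is the vertical line with abscissa $tD$.

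1. There are $s\le N$ sites, in even columns, and $m\le N$ probes, in odd columns. All column numbers and heights are integers in $[1,N-1]$.
2. The sites form $b$ *chains*. A chain is an odd number of sites in one column, with consecutive sites at distance 2. Sites of different chains are at distance at least 4.

A *pairing* divides every chain into pairs of consecutive sites and one singleton. It has $k_0=(s+b)/2$ parts, whose centers have integer heights. It *hits* a probe if one of these centers lies in a neighboring column at the height of the probe, and *misses* it otherwise.

3. Every pairing misses at least $\mathrm{vc}(G)$ probes.
4. Some pairing misses exactly $\mathrm{vc}(G)$ probes, and each missed probe differs in height by 1 from a center in a neighboring column.

Put
$$W=1000N^2D^2,\qquad \beta=\frac1{1000N^2},\qquad \zeta=\frac\beta W.$$
Replace each site by a *stack* of $W$ points in its column, spaced $\zeta$ apart and having the site as their mean. The stacks and probes form the set $S_0$. Let $R_1\le NW\beta^2$ be the sum of the costs of the individual stacks, and put
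$$R_0=R_1+W(s-b)+mD^2.$$

### 3.2. Correctness

Define the *price* of a clustering as its cost plus $4W$ times its number of clusters. A clustering of minimum price is optimal for its own number of clusters.

Group the stacks by the pairing in Property 4, and give each probe to a nearest center. This clustering has $k_0$ clusters and cost at most $R_0+\mathrm{vc}(G)$. Its price is at most
$$W(3s+b)+R_1+N(D^2+1)\le W(3s+b+0.001).\tag{1}$$

**Lemma 1.** *A minimum-price clustering of $S_0$ has $k_0$ clusters, and groups whole stacks according to a pairing.*

**Proof:** Let $Z$ be its set of centers, and let $d_t$ be the distance from site $t$ to $Z$. The stack of $t$ contributes at least $W\max(d_t-\beta,0)^2$ to the cost. By (1), $d_t\le N$, and therefore
$$\sum_t d_t^2+4|Z|\le 3s+b+0.001+2\beta N^2<3s+b+0.01.\tag{2}$$

Divide the sites into $|Z|$ possibly empty groups by nearest center. For a group of $l$ sites meeting $j$ chains, define its *excess* as its cost plus $4-3l$. A pair of consecutive sites has excess 0, and a singleton has excess $1=j$.

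Every other group has excess at least $j+1$. An empty group has excess 4, and any other pair has excess at least 6. If $l\ge3$, then at most $l-j$ pairs of its sites are at distance 2, and the rest are at distance at least 4. By Proposition 3(1), the excess is at least $5l-16+12j/l\ge j+1$.

By (2), the excesses sum to less than $b+0.01$. Every chain has odd size, so it meets a group that is not a consecutive pair. Hence the groups form a pairing, $|Z|=k_0$, and the excesses sum to exactly $b$.

By (2) and Proposition 3(2), each point of $Z$ is within $0.1$ of the mean of its group. A site is within 1 of the mean of its own group and at least 2 from every other mean. So its whole stack has the same unique nearest center. □

**Lemma 2.** *A minimum-price clustering of $S_0$ has cost between $R_0+\mathrm{vc}(G)-\frac14$ and $R_0+\mathrm{vc}(G)$.*

**Proof:** It has $k_0$ clusters, so the clustering used in (1) gives the upper bound.

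For the lower bound, consider a cluster whose stacks have $w\ge W$ points and mean $c$, and whose probes form the set $P$. By Proposition 3(2) and the Cauchy–Schwarz inequality, the probes raise its cost by
$$\sum_{z\in P}|z-c|^2-\frac{|\sum_{z\in P}(z-c)|^2}{w+|P|}\ \ge\ \Bigl(1-\frac NW\Bigr)\sum_{z\in P}|z-c|^2.$$
Each term $|z-c|^2$ is at least $D^2$, and at least $D^2+1$ if the pairing misses $z$. By Property 3, the probes contribute at least
$$(1-N/W)\bigl(mD^2+\mathrm{vc}(G)\bigr)\ge mD^2+\mathrm{vc}(G)-\tfrac14.$$
The grouped stacks cost exactly $R_1+W(s-b)$. □

### 3.3. Constructing the layout

Draw $G$ as in Proposition 4.

1. For a vertex with bar $\{i\}\times[j_1,j_2]$, place a chain in column $6i$ at heights
$$20j_1-9,\ 20j_1-7,\ \dots,\ 20j_2+3.$$
Place its *vertex probe* in column $6i+1$ at height $20j_1-9$.

2. For an edge drawn as $[i,i']\times\{j\}$, place one probe in each odd column between $6i$ and $6i'$. There are at least three such columns. The first and last probes have height $20j$. The others have heights $20j+1$ and $20j+2$ alternately.

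3. In the even column between two consecutive probes of this edge, place a chain at heights $y-2,y,y+2$. Choose $y$ from the table, in which all heights are relative to $20j$.

| heights of the two probes | $y$ | centers, lower two sites paired | centers, upper two sites paired |
|---|---|---|---|
| $\{0,1\}$ | $-1$ | $-2,\ 1$ | $-3,\ 0$ |
| $\{1,2\}$ | $0$ | $-1,\ 2$ | $-2,\ 1$ |
| $\{0,2\}$ | $1$ | $0,\ 3$ | $-1,\ 2$ |

A chain that comes from rows $j_1,\dots,j_2$ of the drawing has its heights in $[20j_1-9,20j_2+3]$. Chains in the same column come from disjoint sets of rows. This gives Properties 1 and 2, for a suitable $N$ independent of $D$.

It also shows that an edge probe can be hit only by the two chains next to it along its edge. A vertex probe can be hit only by the chain of its vertex, because every site in column $6i+2$ has height within 3 of a multiple of 20.

By the table, a three-site chain hits exactly one of its two probes, and it can hit either. A vertex chain hits its vertex probe exactly when its lowest site is the singleton. In that case none of its centers has height divisible by 4, so it hits no edge probe. If instead its highest site is the singleton, it hits the end probe of every incident edge, and has a center one unit higher than its vertex probe.

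An edge has one more probe than it has three-site chains. So if a pairing hits all probes of an edge, it misses the vertex probe of one of its ends. Take the vertices whose probes are missed, together with one end of each edge that has a missed probe. This is a vertex cover, which proves Property 3.

For Property 4, take a minimum cover. Put the singleton highest for its vertices and lowest for all other vertices. For each edge choose an end in the cover, and let each three-site chain of the edge hit its probe farther from that end. Only the vertex probes of the cover are missed.

### 3.4. Controlling the distortion and the spread

Let $S$ consist of $S_0$ and the $M$ *padding* points $(-100ND-i\zeta,\,0)$, for $0\le i<M$.

If a cluster meets both $S_0$ and the padding, splitting it saves at least $(100ND)^2/2>4W$, by Proposition 3(3). So minimum-price clusterings of the two parts together form a minimum-price clustering of $S$.

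The padding is collinear, so we can compute a minimum-price clustering of it in time polynomial in $M$ and the coordinate lengths. Suppose it has $k_1$ clusters and cost $R_2$. By Lemmas 1 and 2,
$$\mathrm{Opt}(S,k_0+k_1)\le R_0+R_2+\kappa\quad\Longleftrightarrow\quad \mathrm{vc}(G)\le\kappa.$$

Map each point to the sum of its two coordinates. This preserves distances within a column and within the padding. Any other two points differ by at least $D$ horizontally and at most $N$ vertically. Hence the distortion of $S$ is at most
$$\frac{D+N}{D}\cdot\frac{D+N}{D-N}\le1+\frac{4N}D.$$
The smallest distance in $S$ is $\zeta$, and the diameter is at most $M\zeta+102ND$. Thus
$$|S_0|=O(N^3D^2),\qquad \Phi\le M+O(N^5D^3).$$

Choose a rational $\gamma'$ with $\gamma<\gamma'<\min\{1/2,\sigma/3\}$, and a large integer constant $A$ with $A\gamma'$ integral. Put $n=N^A$ and $D=n^{\gamma'}$. If $A$ is large enough, then
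$$D\ge5N,\qquad |S_0|\le n,\qquad 4N/D\le n^{-\gamma},\qquad N^5D^3=o(n^\sigma).$$
Take $M=n-|S_0|$. Scaling by $2/\zeta$ makes all coordinates integers of polynomial size. This proves Theorem 1.

## 4. An exact algorithm below the threshold

Optimal clusters need not be intervals, even well below the threshold. For example, take two tight groups of $w$ points at $(\pm1,0)$, and the three points $(-100/w,\pm w^{-2/3})$ and $(100/w,0)$. The distortion is $1+O(w^{-2/3})$, yet for large $w$ the optimal 2-clustering separates the middle one of the three points from the other two.

We show instead that the optimal clusters can be ordered so that every initial union of them belongs to a small, computable family.

Call $f:S\to\mathbb R$ an *$\varepsilon$-chart* if
$$(1-\varepsilon)|f(p)-f(q)|\le|p-q|\le|f(p)-f(q)|\qquad\text{for all }p,q\in S.$$
A set of distortion at most $1+\varepsilon$ has one. The words left, right and interval refer to the order given by $f$. The *span* of a set is the length of its range under $f$.

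In the analysis we scale the smallest distance to 1, so that the diameter is $\Phi$ and $n\le2\Phi+1$. We may assume $2\le k\le n$. We may also assume that $\varepsilon$ is smaller than any chosen absolute constant, because otherwise the $3^n$ dynamic program over subsets meets the bound of Theorem 2.

### 4.1. Ordering the points

Approximating optimal line embeddings is a studied problem [2]. We need only the following simple statement, for which we claim no novelty.

**Lemma 3.** *If $S$ has an $\varepsilon$-chart with $\varepsilon\le1/100$, then the order given by some $34\varepsilon$-chart can be computed in polynomial time.*

**Proof:** Start with singleton groups, each stored as a list. Repeatedly take the closest two points $p\in P$ and $q\in Q$ in different groups, and put $\rho=|p-q|$. Orient the list of $P$ so that its end nearer to $q$ comes last. Orient the list of $Q$ so that its end nearer to $p$ comes first. Then concatenate them.

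Let $f$ be an $\varepsilon$-chart. A point $r$ between $p$ and $q$ has $|r-p|+|r-q|<2\rho$, so it already belongs to $P\cup Q$. By induction, all groups are intervals for $f$.

We maintain a map $f'$, initially $f$, in which every list is monotone. Suppose $P$ lies left of $Q$; the other case is symmetric. If the oriented list of $P$ is decreasing in $f'$, reflect the values of $f'$ on $P$ within their range. Treat $Q$ likewise.

We claim that a group reflected at this merge has span $\ell\le8\varepsilon\rho$. Consider $P$. Earlier merges inside $P$ took place at distances at most $\ell$. Each point has stayed within the range of the largest previously reflected group containing it, so by induction it has moved by at most $8\varepsilon\ell\le\ell/4$. Hence the leftmost and rightmost points $a,a'$ of $P$ under $f'$ satisfy $f(a')-f(a)\ge\ell/2$.

A reflection occurs only if $|q-a|\le|q-a'|$. This gives
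$$\ell/2\le\varepsilon\bigl(f(q)-f(a)\bigr)\le\varepsilon(\ell+2\rho),$$
and the claim follows.

Now fix any two points $p,q$. Reflections of groups containing both preserve $|f'(p)-f'(q)|$. Earlier reflections occur at merges with $\rho\le|p-q|$, so together they move each of the two points by at most $8\varepsilon|p-q|$. Thus $|f'(p)-f'(q)|/|p-q|$ lies in $[1-16\varepsilon,1+18\varepsilon]$, and $f'/(1-16\varepsilon)$ is the required chart. □

We replace $\varepsilon$ by $34\varepsilon$, and let $f$ be an $\varepsilon$-chart whose order is known. The algorithm uses only this order.

**Lemma 4.** *If $T\subseteq S$ has span at most $L$, there is a unit vector $u$ such that, for all $p,q\in T$,*
$$\bigl|(q-p)-(f(q)-f(p))u\bigr|\le\sqrt{2\varepsilon L\,|f(q)-f(p)|}.$$

**Proof:** Let $u$ point from the first point of $T$ to the last. The function $f(p)-\langle p,u\rangle$ is nondecreasing along $T$, and its total increase is at most $\varepsilon L$. So if $\ell=f(q)-f(p)\ge0$, then $\langle q-p,u\rangle\ge\ell-\varepsilon L$. Since $|q-p|\le\ell$, we get $|q-p-\ell u|^2\le2\varepsilon L\ell$. □

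### 4.2. Properties of an optimal clustering

Fix an optimal clustering. For a cluster $C$ with center $c$, let $h=h(C)$ be the distance from $c$ to the nearest other center. Put $\lambda=\min_C|C|\,h(C)^2$.

**Lemma 5.** *Let $\rho>0$.*

1. *If $y$ is at distance at least $\rho$ from all centers, then $B(y,\rho/3)$ contains at most $3\lambda/\rho^2$ points of $S$.*
2. *In each cluster, the fraction of points at distance at least $\rho$ from the center is at most $96h^2/\rho^2$.*

**Proof:** Deleting the center that attains $\lambda$ raises the cost by at most $\lambda$. Opening a center at $y$ then saves at least $\rho^2/3$ for each point of $B(y,\rho/3)$. Optimality gives the first part.

The points of $C$ whose distance from $c$ lies in $[\rho,2\rho)$ have span at most $8\rho$. Divide this range into 24 equal pieces, and apply the first part at one such point in each nonempty piece. There are at most $72\lambda/\rho^2$ of these points. Sum over $\rho,2\rho,4\rho,\dots$ and use $\lambda\le|C|h^2$. □

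Let $a$ be a uniformly random point of $C$, and define $f(c)=\mathbb E f(a)$. Integrating the tail bound gives
$$\mathbb E|a-c|=O(h),\qquad \mathbb E\bigl[|a-c|\,\mathbf 1_{|a-c|\ge\rho}\bigr]=O(h^2/\rho).\tag{3}$$
Comparing $a$ with an independent copy gives $\mathbb E|f(a)-f(c)|=O(h)$. Consequently, for all $p\in S$,
$$|p-c|\le|f(p)-f(c)|+O(h),\qquad |f(p)-f(c)|\le2|p-c|+O(h).\tag{4}$$
More than half of $C$ lies in $B(c,14h)$, and distinct values of $f$ on $S$ differ by at least 1. Hence
$$|C|=O(h)\qquad\text{whenever }|C|\ge2.\tag{5}$$

For two clusters $C,C'$ with centers $c,c'$, we use the notation
$$\Delta=|c'-c|,\qquad o=\frac{c+c'}2,\qquad \xi=\frac{f(c)+f(c')}2,\qquad g(p)=\langle p-o,\,c'-c\rangle.$$
Since $2g(p)=|p-c|^2-|p-c'|^2$, we have $g\le0$ on $C$ and $g\ge0$ on $C'$.

**Lemma 6.** *If $0\le\mu\le\Delta^2/16$, then each of $C,C'$ has at most $16\mu\min\{|C|,|C'|\}/\Delta^2$ points with $|g|\le\mu$.*

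**Proof:** Let $P$ be the set of such points in $C$, and suppose it is nonempty. It is not all of $C$, because $g$ has mean $-\Delta^2/2$ on $C$. Transferring $P$ to $C'$ with the centers held fixed costs at most $2\mu|P|$.

Apply Proposition 3(2), projecting on the direction of $c'-c$. Recentering $C\setminus P$ saves at least $(7\Delta|P|/16)^2/|C|$. Recentering $C'\cup P$ saves at least $(\Delta|P|/2)^2/(|C'|+|P|)$. Neither saving can exceed $2\mu|P|$, and this gives both bounds on $|P|$. The argument for $C'$ is symmetric. □

**Lemma 7.** *There is an absolute constant $K$ such that the following holds for all small enough $\varepsilon$. Let $C\ne C'$ be clusters with $f(c)\le f(c')$. Say that a point $p$ is in range if $|f(p)-\xi|\le2\Delta/(K\varepsilon)$.*

1. *$0.99\Delta\le f(c')-f(c)\le1.01\Delta$.*
2. *If $p\in C$ is in range, then $f(p)<\xi+\Delta/10$. If $q\in C'$ is in range, then $f(q)>\xi-\Delta/10$.*
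3. *If $p\in C$ and $q\in C'$ are in range, then $f(p)-f(q)<K^2\varepsilon\Delta$.*

**Proof:** In this proof the implied constants do not depend on $K$. We first choose $K$ large, and then $\varepsilon$ small.

Let $K\Delta\le L\le3\Delta/(K\varepsilon)$. The set $T=S\cap B(o,L)$ has span at most $4L$. Let $u$ be its vector from Lemma 4, and put
$$e(p,q)=(q-p)-(f(q)-f(p))u.$$
If $p,q\in T$, then $|e(p,q)|\le\sqrt{8\varepsilon L|f(q)-f(p)|}$. For all $p,q\in S$ we have $|e(p,q)|\le6\max\{|p-o|,|q-o|\}$.

Let $a\in C$ and $a'\in C'$ be uniformly random. Both clusters have $h\le\Delta$. So (3) gives $\mathbb E|f(a')-f(a)|=O(\Delta)$ and $\mathbb E[|a-o|\,\mathbf 1_{a\notin T}]=O(\Delta/K)$, and likewise for $a'$. Averaging $e(a,a')$ and using concavity of the square root, we obtain
$$\bigl|(c'-c)-(f(c')-f(c))u\bigr|=O\bigl(\sqrt{\varepsilon L\Delta}+\Delta/K\bigr)\le\Delta/100.\tag{6}$$
This proves the first part, and shows that $c'-c$ makes an angle of less than one degree with $u$.

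For $p\in T$, averaging $e(a,p)$ and $e(a',p)$ gives
$$\bigl|(p-o)-(f(p)-\xi)u\bigr|=O\bigl(\sqrt\varepsilon L+\Delta/K\bigr).\tag{7}$$
Also, (4) gives $|p-o|\le|f(p)-\xi|+O(\Delta)$ for every $p\in S$.

Suppose $p$ is in range and $t=f(p)-\xi\ge\Delta/10$. The choice $L=\max\{K\Delta,|p-o|\}$ is admissible, and $L=O(Kt)$. The error in (7) is then $O(K\sqrt\varepsilon+1/K)\,t\le t/100$. With (6) this gives $g(p)>0$, so $p\notin C$. The other half of the second part is symmetric.

Finally, suppose that $\ell=f(p)-f(q)\ge K^2\varepsilon\Delta$ for points $p,q$ as in the third part. By the second part, $f(p)$ and $f(q)$ are within $\Delta/10$ of $\xi$. So both points lie in $T$ for $L=K\Delta$, and $|e(q,p)|\le\ell\sqrt{8/K}\le\ell/100$. With (6) this gives $g(p)>g(q)$, contradicting $g(p)\le0\le g(q)$. □

From now on $K$ is fixed and is absorbed into the implied constants. Put
$$\nu=\min\{n,\varepsilon\Phi\}.$$

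Call $p\in C$ a *stray* if $|f(p)-f(c)|>h/(K\varepsilon)$, and *regular* otherwise. Any point $p\in S$ with $|f(p)-f(c)|\le h/(K\varepsilon)$ is in range for every pair of clusters that includes $C$. By (4), a stray satisfies
$$|p-c|\ge\frac{|f(p)-f(c)|}3>\frac h{3K\varepsilon}.\tag{8}$$
By Lemma 5, at least half of each cluster is regular. By (5) and (8), a cluster containing a stray has $O(\varepsilon\Phi)$ points, and hence $O(\nu)$ points.

**Lemma 8.** *For every cluster $C$, some interval of $S$ has its mean within $O(\varepsilon h\min\{1,\nu/|C|\})$ of $c$.*

**Proof:** Assume $|C|\ge2$, and let $C^\circ$ be the set of its regular points. By (3) and (8), deleting the strays moves the mean by $O(\varepsilon h)$. If there are any strays, then $|C|=O(\nu)$, so this is within the stated bound. It remains to turn $C^\circ$ into an interval.

Let $p$ be the rightmost point of $S\setminus C^\circ$ with $f(p)\le f(c)$, and let $P$ be the set of points of $C^\circ$ to its left. If $p$ does not exist or $P$ is empty, there is nothing to do on this side.

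Otherwise $|f(p)-f(c)|\le h/(K\varepsilon)$, so $p$ belongs to another cluster $C'$. Both $p$ and the points of $P$ are in range for the pair $C,C'$. Lemma 7(1,2) excludes $f(c')\ge f(c)$.

Apply Lemma 7 with $C'$ as the left cluster. Each $q\in P$ satisfies
$$0<f(p)-f(q)<K^2\varepsilon\Delta,\qquad f(c)-f(q)\ge\Delta/3.$$
Replace $P$ by the $|P|$ consecutive points of $S$ that end at $p$. This changes the sum of the points by $O(\varepsilon\Delta|P|)$.

We bound $\Delta|P|$ in two ways. First,
$$\Delta|P|\le3\sum_{q\in C}|f(q)-f(c)|=O(|C|h).$$
Second, $p$ and each $q\in P$ lie on opposite closed sides of the bisector of $c$ and $c'$, so $|g(q)|\le K^2\varepsilon\Delta^2$. Lemma 6 and (5) give $|P|=O(\varepsilon|C|)=O(\varepsilon h)$. Since $\Delta\le\Phi$, we get $\Delta|P|=O(\varepsilon\Phi h)$.

Do the same to the right of $f(c)$. The result is an interval with $|C^\circ|\ge|C|/2$ points. Its mean differs from that of $C^\circ$ by $O(\varepsilon h\min\{|C|,\varepsilon\Phi\}/|C|)$, as required. □

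### 4.3. Listing the cuts

Number the clusters $C_1,\dots,C_k$ by increasing $f(c_j)$, and put $X_j=C_1\cup\dots\cup C_j$.

**Lemma 9.** *A family of subsets of $S$ containing all the $X_j$ can be computed in time $2^{O(\varepsilon^2\nu)}$ times a polynomial in the input length.*

**Proof:** Let $\tau=O(1+\varepsilon^2\nu)$ be an integer exceeding a sufficiently large constant multiple of $\varepsilon^2\nu$. Fix $1\le j<k$, and use the notation $\Delta,\xi,g$ for the pair $C_j,C_{j+1}$. Call the range $(\xi-\Delta/10,\,\xi+\Delta/10)$ the *zone*. Every center $c$ has $|f(c)-\xi|\ge0.49\Delta$.

Let $Q$ be the set of strays $p$ such that $f(p)$ lies in the zone, or $\xi$ lies between $f(p)$ and the value of $f$ at the center of $p$.

By Lemma 7, regular points of $C_i$ lie left of $f(c_j)$ if $i<j$, and right of $f(c_{j+1})$ if $i>j+1$. So the regular points in the zone belong to $C_j\cup C_{j+1}$. Moreover, a point outside both the zone and $Q$ belongs to $X_j$ exactly when it lies left of the zone. We now deal with $Q$ and with the zone.

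*The strays.* Write $\delta_p$ for the distance from $p$ to its center. By the definition of $Q$ and (8), each $p\in Q$ has $|f(p)-\xi|\le3\delta_p$. If $Q$ is nonempty, let $z\in Q$ minimize $\delta_z$. Then $|p-z|\le6\delta_p$ for all $p\in Q$.

Let $C$ be the cluster of $z$, let $a$ be the point of $C$ nearest its center, and put $r=|z-a|/2$. By (3) and (8), $\delta_z/4\le r\le\delta_z$ and $h(C)=O(\varepsilon r)$. Since $|C|=O(\nu)$, we have $3\lambda/r^2\le\tau$.

Define $T(z,a)$ as the set of points $p\in S$ that satisfy, for some integer $i\ge0$,
$$|p-z|\le12\cdot2^ir\qquad\text{and}\qquad |S\cap B(p,2^ir/3)|\le\tau/4^i.$$
Choosing $i$ with $2^ir\le\delta_p<2^{i+1}r$ and applying Lemma 5(1) shows that $Q\subseteq T(z,a)$.

For a given $i$, the qualifying points have span at most $48\cdot2^ir$. Divide this range into 144 equal pieces. Each piece contains at most $\tau/4^i$ qualifying points. Summing over $i$ gives $|T(z,a)|\le192\tau$, and this bound holds for every pair of distinct points $z,a$. Only indices with $4^i\le\tau$ contribute, so the set is computable in polynomial time.

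*The zone.* We construct a set $Y$ that contains everything left of the zone and nothing right of it.

Suppose first that all regular points of $C_j$ precede all regular points of $C_{j+1}$. By Lemma 7(2), we can choose such a $Y$ to be a prefix of $S$ that agrees with $X_j$ on all regular points.

Otherwise, let $V$ be the interval from the first regular point of $C_{j+1}$ to the last regular point of $C_j$. By Lemma 7, it lies in the zone and has diameter at most $K^2\varepsilon\Delta$. Let $v$ be the approximation to $c_{j+1}-c_j$ given by the two interval means of Lemma 8. For $p,q\in V$,
$$\bigl|g(p)-g(q)-\langle p-q,v\rangle\bigr|\le\mu,\qquad \mu=O\Bigl(\varepsilon^2\Delta^2\min\Bigl\{1,\frac{\nu}{\min\{|C_j|,|C_{j+1}|\}}\Bigr\}\Bigr).\tag{9}$$
Since $\mu\le\Delta^2/16$, Lemma 6 shows that at most $\tau$ points of $C_j\cup C_{j+1}$ have $|g|\le\mu$.

Sort $V$ by $\langle\cdot,v\rangle$, breaking ties by the order of $S$. Let $q$ be the first regular point of $C_{j+1}$ in this sorted order. Let $Y$ consist of the points left of $V$ and the points of $V$ sorted before $q$. The only regular points on which $Y$ and $X_j$ can disagree are the points of $C_j\cap V$ sorted after $q$.

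If there are any such points, let $p$ be the last. Since $g(q)\ge0\ge g(p)$, (9) shows that every point sorted between $q$ and $p$, inclusive, has $|g|\le\mu$. At most $\tau$ of these points are regular, and the others belong to $Q$. So they all lie among the first $193\tau$ points of $V\setminus Y$ in the sorted order.

*The family.* In both cases $Y$ is specified by at most three intervals of $S$ and one position. The set $X_j$ differs from $Y$ only within $T(z,a)$ and, in the second case, the block of at most $193\tau$ points just described. Enumerate the $O(n^9)$ choices of these data and of $z,a$. For each choice, list the at most $2^{385\tau}$ modifications of $Y$. Finally add $\emptyset$ and $S$. □

**Proof of Theorem 2:** Let $\mathcal F$ be the family of Lemma 9. Put $F(\emptyset,0)=0$ and $F(X,0)=\infty$ for $X\ne\emptyset$. For $X\in\mathcal F$ and $1\le j\le k$, compute
$$F(X,j)=\min\bigl\{F(X',j-1)+\mathrm{Cost}(X\setminus X'):\ X'\in\mathcal F,\ X'\subsetneq X\bigr\}.$$
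Every finite value is the cost of a clustering of $X$ into $j$ parts. The chain $X_1\subset\dots\subset X_k$ is available, so $F(S,k)=\mathrm{Opt}(S,k)$, and backtracking recovers an optimal clustering. All comparisons can be made between rationals of polynomial length. The time bound follows from $\varepsilon^2\nu=\min\{\varepsilon^2n,\varepsilon^3\Phi\}$. □

## 5. Discussion

For spread $O(n^\sigma)$, the hardness of planar k-means extends to distortion $1+n^{-\gamma}$ for every $\gamma<\min\{1/2,\sigma/3\}$, and no further unless P = NP.

The two exponents have a common source. The reduction needs points whose distance from their center is about $1/\varepsilon$ times the gap between that center and the next. By Lemma 5, a cluster can afford such a point only if it has $\Omega(\varepsilon^{-2})$ members. By (5) and (8), the point is then at distance $\Omega(\varepsilon^{-3})$.

Several questions remain.

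- The algorithm is exponential in $\min\{\varepsilon^2n,\varepsilon^3\Phi\}$. The reduction encodes graphs whose size is only a small power of this parameter. We do not know the best possible dependence on it.
- The polynomial in Theorem 2 has large degree. Can the running time below the threshold approach that of the one-dimensional algorithms [8]?
- Lemmas 5 and 6 depend on the objective being quadratic. What are the corresponding thresholds for k-median and for other powers of the distance?

## References

[1] D. Aloise, A. Deshpande, P. Hansen, and P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 75:245–248, 2009.

[2] M. Bădoiu, K. Dhamdhere, A. Gupta, Y. Rabinovich, H. Räcke, R. Ravi, and A. Sidiropoulos. Approximation algorithms for low-distortion embeddings into low-dimensional spaces. In *Proc. SODA*, 2005.

[3] T. Bai, J. W. Bjerde, F. V. Fomin, Y. H. More, and X. Xu. The blessing of low dimensionality for (k, z)-clustering. arXiv:2612.27002, 2026.

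[4] T. Bai, F. Fomin, and X. Xu. Exact Euclidean k-means: faster in the plane, hard beyond it. arXiv:2612.26377, 2026.

[5] R. Bellman. A note on cluster analysis and dynamic programming. *Mathematical Biosciences*, 18:311–312, 1973.

[6] Z. Friggstad, M. Rezapour, and M. R. Salavatipour. Local search yields a PTAS for k-means in doubling metrics. *SIAM J. Comput.*, 48:452–480, 2019.

[7] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1:237–267, 1976.

[8] A. Grønlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen, S. Schneider, and M. Song. Fast exact k-means, k-medians and Bregman divergence clustering in 1D. arXiv:1701.07204, 2017.

[9] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *Proc. SoCG*, pages 332–339, 1994.

[10] T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman, and A. Wu. A local search approximation algorithm for k-means clustering. *Comput. Geom.*, 28:89–112, 2004.

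[11] M. Mahajan, P. Nimbhorkar, and K. Varadarajan. The planar k-means problem is NP-hard. *Theoretical Computer Science*, 442:13–21, 2012.

[12] N. Megiddo and K. Supowit. On the complexity of some common geometric location problems. *SIAM J. Comput.*, 13:182–196, 1984.

[13] P. Rosenstiehl and R. E. Tarjan. Rectilinear planar layouts and bipolar orientations of planar graphs. *Discrete Comput. Geom.*, 1:343–353, 1986.

[14] R. Tamassia and I. G. Tollis. A unified approach to visibility representations of planar graphs. *Discrete Comput. Geom.*, 1:321–341, 1986.

[15] J. Tan. Subexponential algorithms for continuous Euclidean k-means in subpolylogarithmic dimension. arXiv:2611.25305, 2026.

[16] M. Telgarsky and A. Vattani. Hartigan's method: k-means clustering without Voronoi. In *Proc. AISTATS*, 2010.

[17] A. Vattani. The hardness of k-means clustering in the plane. Manuscript, 2009.
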